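\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\title{A Tight Query Lower Bound for Connected Envy-Free\\ Cake Cutting with Five Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a deterministic protocol needs $\Omega(\log^2\frac1\eps)$ Robertson-Webb queries to find a connected $\eps$-envy-free allocation among five or six players with additive valuations, even when all value densities lie in $[1/4,4]$. The previous lower bound, due to Br\^anzei and Nisan, was $\Omega(\log\frac1\eps)$. For five players the new bound matches a protocol of Mackenzie and Suzuki.

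For randomized protocols with five or six players we obtain $\Omega(\log^2\frac1\eps/\log\log\frac1\eps)$. We also show that four players with densities in $[1/4,4]$ have deterministic query complexity $\Theta(\log^2\frac1\eps)$ when only evaluation queries are allowed.
\end{abstract}

\section{Introduction}

In cake cutting, the interval $[0,1]$ must be shared among $n$ players who value its parts differently. It is always possible to give each player a single interval so that nobody prefers the interval of someone else \cite{Str80,Su99}. A center that wants to find such an allocation has to learn about the valuations, which in the Robertson-Webb (RW) model \cite{RW98,WS07} it does through cut and evaluate queries. Stromquist \cite{Str08} proved that with three or more players no finite protocol always succeeds. One therefore tolerates envy $\eps$ and asks how the number of queries grows as $\eps$ decreases.

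Br\^anzei and Nisan \cite{BN22} showed that $O(n/\eps)$ queries suffice and that $\Omega(\log\frac1\eps)$ are necessary for $n\geq3$. For three players they matched the lower bound by simulating a moving knife procedure of Barbanel and Brams \cite{BB04}. Hollender and Rubinstein \cite{HR25} then gave a protocol with $O(\log^2\frac1\eps)$ queries for four players. Recently, Mackenzie and Suzuki \cite{MS26} obtained $O(\log\frac1\eps)$ for four players and $O(\log^2\frac1\eps)$ for five. They also proved a lower bound of $\Omega(\eps^{-1/3})$ for every fixed $n\geq7$, which extends to randomized protocols. For five and six players, the best lower bound remained the logarithmic one of \cite{BN22}.

A parallel line of work allows only evaluation queries and considers monotone Lipschitz valuations, which need not be additive. There, $O(\log^2\frac1\eps)$ queries suffice for three players \cite{DQS12}, and $O(\log^3\frac1\eps)$ suffice for four \cite{HR25} and for five \cite{MS26,FHLT26}.

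\subsection{Our Contribution}

Our main result is that deterministic protocols need $\Omega(\log^2\frac1\eps)$ queries for five or six players. Together with \cite{MS26}, this determines the deterministic query complexity for five players up to a constant factor. It also shows that the lower bound of Br\^anzei and Nisan is tight for $n=3,4$ and for no larger $n$. The hard instances have densities in $[1/4,4]$, and the protocol may evaluate and cut at arbitrary points.

The same construction gives a randomized lower bound that is weaker by a factor of $\log\log\frac1\eps$, and a tight deterministic bound for four players when cut queries are forbidden. It also rules out envy-free moving knife protocols with $n-1$ cuts for $n=5,6$, in the formal sense of \cite{BN22}. Table~\ref{tab:summary} lists the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{||c|c|c|c||}
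\hline\hline
Protocols & Players & Upper bound & Lower bound\\
\hline\hline
deterministic & $n=3$ & $O(\log\eps^{-1})$ \cite{BN22} & $\Omega(\log\eps^{-1})$ \cite{BN22}\\
 & $n=4$ & $O(\log\eps^{-1})$ \cite{MS26} & $\Omega(\log\eps^{-1})$ \cite{BN22}\\
 & $n=5$ & $O(\log^2\eps^{-1})$ \cite{MS26} & $\Omega(\log^2\eps^{-1})$ $(*)$\\
 & $n=6$ & $O(\eps^{-1})$ \cite{BN22} & $\Omega(\log^2\eps^{-1})$ $(*)$\\
 & fixed $n\geq7$ & $O(\eps^{-1})$ \cite{BN22} & $\Omega(\eps^{-1/3})$ \cite{MS26}\\
\hline
randomized & $n=5,6$ & as above & $\Omega(\log^2\eps^{-1}/\log\log\eps^{-1})$ $(*)$\\
\hline
deterministic, Eval only & $n=4$ & $O(\log^2\eps^{-1})$ from \cite{MS26} & $\Omega(\log^2\eps^{-1})$ $(*)$\\
\hline\hline
\end{tabular}
\caption{Queries needed for a connected $\eps$-envy-free allocation with additive valuations. An asterisk indicates a bound proved here. The last row assumes densities in $[1/4,4]$.}
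\label{tab:summary}
\end{table}

In our instances each player is interested in two pieces, and envy-freeness forces every player to be nearly indifferent between them. All these indifferences almost hold along a hidden curve of partitions. The remaining error is tiny, and its sign tells in which direction along the curve the solution lies. To read the sign, a protocol must find the positions of two different cuts at nearly the same point of the curve. With five or six players we can make every indifference involve at least three cuts, so that no single query achieves this. The adversary exploits this freedom to charge $\Omega(\log\frac1\eps)$ queries for each of $\Omega(\log\frac1\eps)$ signs.

Several ingredients have precedents. Giving each player two preferred pieces in a cyclic pattern goes back to the rigid measure systems of \cite{Str08}. Kawase, Roy and Sanpui \cite{KRS26} use a cycle that differs from the physical order of the pieces and sum the envy inequalities along it, as do Mackenzie and Suzuki \cite{MS26}. Keeping the valuations uniform on shrinking intervals is the method of \cite{Str08,BN22}. Nesting one binary search inside another along a hidden path is the idea behind the $\Omega(\log^2)$ bound for Tarski fixed points by Etessami, Papadimitriou, Rubinstein and Yannakakis \cite{EPRY20}. What is new here is the realization of such a path by five additive valuations, and an adversary that conceals the whole path from exact cut queries.

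\section{Model}

Player $i\in\{1,\ldots,n\}$ has a non-negative density $v_i$ on $[0,1]$ with integral $1$, and values an interval $I$ at $V_i(I)=\int_Iv_i$. We call an instance \emph{regular} if all its densities take values in $[1/4,4]$.

Logarithms are in base $2$. For a vector or matrix, $\|\cdot\|$ is the largest absolute value of an entry. We write $\osc(t)=\max_jt_j-\min_jt_j$ and $[z]_a=\max\{-a,\min\{a,z\}\}$.

\subsection{Fairness Notions}

A \emph{connected allocation} consists of cuts $0=x_0\leq x_1\leq\cdots\leq x_n=1$ and a bijection between the players and the pieces, where piece $k$ is $[x_{k-1},x_k]$. If $A_i$ denotes the piece of player $i$, the allocation is \emph{$\eps$-envy-free} when $V_i(A_i)\geq V_i(A_k)-\eps$ for all $i,k$.

\subsection{Query Complexity}

A protocol has access to two kinds of queries:
\begin{itemize}
\item $\mathrm{Cut}_i(\alpha)$ returns a point $x$ with $V_i([0,x])=\alpha$.
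\item $\mathrm{Eval}_i(x)$ returns $V_i([0,x])$.
\end{itemize}
We use the three models of \cite{BN22}. In $RW$, the arguments of Eval and the cuts of the output must be points returned by earlier queries. In $RW^+$ they are arbitrary, so a lower bound for $RW^+$ applies to $RW$ as well. The model $RW^-$ is $RW^+$ without Cut queries. Allowing a query to start at a point other than $0$ changes the count by at most a factor of two.

A randomized protocol must succeed with probability at least $2/3$ on every instance considered, and its cost is the worst-case expected number of queries. As usual, such protocols are assumed to be measurable.

\section{Envy-Free Allocations}\label{sec:ef}

\begin{theorem}\label{thm:det}
Let $n\in\{5,6\}$. Every deterministic $RW^+$ protocol that finds a connected $\eps$-envy-free allocation on all regular instances with $n$ players makes $\Omega(\log^2\frac1\eps)$ queries in the worst case.
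\end{theorem}

Mackenzie and Suzuki \cite[Theorem 3.1]{MS26} give a deterministic $RW$ protocol with $O(\log^2\frac1\eps)$ queries for five players with arbitrary additive valuations. Hence:

\begin{corollary}
For five players, the deterministic query complexity of finding a connected $\eps$-envy-free allocation is $\Theta(\log^2\frac1\eps)$, both in $RW$ and in $RW^+$.
\end{corollary}

\begin{theorem}\label{thm:rand}
Let $n\in\{5,6\}$. Every randomized $RW^+$ protocol that finds a connected $\eps$-envy-free allocation on regular instances with $n$ players has cost $\Omega(\log^2\frac1\eps/\log\log\frac1\eps)$.
\end{theorem}

We give the construction for $n\in\{4,5,6\}$; the case $n=4$ is used in Section~\ref{sec:weak}. Let $m=n-1$ and let $\pi$ be the cycle
\[
(1\;3\;4\;2),\qquad(1\;3\;5\;2\;4),\qquad(1\;3\;4\;6\;2\;5)
\]
for $n=4,5,6$, respectively. Player $i$ will be interested in pieces $i$ and $\pi(i)$. If cut $j$ moves by $z_j$, with $z_0=z_n=0$, then the difference between the lengths of these pieces changes by
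\[
(Sz)_i=(z_i-z_{i-1})-(z_{\pi(i)}-z_{\pi(i)-1}).
\]
This defines an $n\times m$ matrix $S$. We pair it with a matrix $M$ that has the same sign pattern:
{\small
\[
n=4:\quad
S=\begin{pmatrix}1&1&-1\\-2&1&0\\0&-1&2\\1&-1&-1\end{pmatrix},\qquad
M=\begin{pmatrix}1&1&-2\\-3&3&0\\0&-3&3\\2&-1&-1\end{pmatrix},
\]
\[
n=5:\quad
S=\begin{pmatrix}1&1&-1&0\\-1&1&1&-1\\0&-1&1&1\\-1&0&-1&1\\1&-1&0&-1\end{pmatrix},\qquad
M=\begin{pmatrix}1&1&-2&0\\-2&2&2&-2\\0&-2&1&1\\-1&0&-1&2\\2&-1&0&-1\end{pmatrix},
\]
\[
n=6:\quad
S=\begin{pmatrix}1&1&-1&0&0\\-1&1&0&1&-1\\0&-1&2&-1&0\\0&0&-1&1&1\\-1&0&0&-1&1\\1&-1&0&0&-1\end{pmatrix},\qquad
M=\begin{pmatrix}1&1&-2&0&0\\-2&2&0&2&-2\\0&-2&4&-2&0\\0&0&-2&1&1\\-1&0&0&-1&2\\2&-1&0&0&-1\end{pmatrix}.
\]}%
Every column of $S$ and of $M$ sums to zero, and $M\one=0$. Put $d=S\one\in\{0,\pm1\}^n$. Let $w_{ij}=M_{ij}/S_{ij}$ if $S_{ij}\neq0$, and $w_{ij}=1$ otherwise. Then $1\leq w_{ij}\leq3$ and $w_{11}=1$.

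A row is \emph{wide} if it has at least three non-zero entries. For $n=5,6$ all rows are wide. For $n=4$, rows $1$ and $4$ are.

Two vectors $y,t\in\R^m$ are \emph{comonotone} if $(y_j-y_k)(t_j-t_k)\geq0$ for all $j,k$. The next lemma is what keeps envy-free allocations close to the hidden curve. Its short proof is in Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
There is a constant $\kappa\in(0,1]$ such that $\|Sy+Mt\|\geq\kappa(\|y\|+\osc(t))$ for all comonotone $y,t\in\R^m$.
\end{lemma}

Fix $\eta=\kappa/40$. For an $n\times m$ matrix $A$, define $\sigma(A)\in\R^n$ by $\sigma(A)_i=\sum_jS_{ij}A_{ij}$, and let $\cL=\ker\sigma$. Write $E_{ij}$ for the matrix units. Let $\cG$ consist of the matrices $E_{ij}$ with $S_{ij}=0$, together with the matrices $(S_{ik}E_{ij}-S_{ij}E_{ik})/2$ with $j<k$ and $S_{ij}S_{ik}\neq0$. The set $\cG$ spans $\cL$, and the non-zero entries of its members have absolute value in $[1/2,1]$.

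\begin{lemma}\label{lem:moves}
\emph{(a)} If row $i$ is wide and $j\neq j'$, then some $\Delta\in\cG$ has $\Delta_{ij}\neq0$ and vanishes in column $j'$.

\emph{(b)} For every $j$ there is a matrix $D^j$ that vanishes in column $j$, with $\|D^j\|\leq1$ and $\sigma(D^j)=d$.
\end{lemma}
\begin{proof}
(a) If $S_{ij}=0$, take $E_{ij}$. Otherwise choose $k\notin\{j,j'\}$ with $S_{ik}\neq0$, and take the member of $\cG$ supported on $(i,j)$ and $(i,k)$.

(b) In each row $i$, choose one $k\neq j$ with $S_{ik}\neq0$ and put $d_i/S_{ik}$ in position $(i,k)$.
\end{proof}

We now isolate the search problem that the instances will encode. It has two parameters, a positive integer $N$ and a number $\delta\in(0,1)$.

\begin{definition}[Profile]
Let $t^*\in[-N+1,N-1]$ and $\omega(t)=\delta\,[t-t^*]_1$. A profile with switch $t^*$ and offset $\omega$ is a function $X:\R\to\R^{n\times m}$ such that
\begin{itemize}
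\item $X$ is $\eta$-Lipschitz and $\|X(t)\|\leq1$ for all $t$;
\item $\sigma(X(t))=\omega(t)\,d$ for all $t$;
\item $X(t)=-\delta D^1$ for $t\leq-N$, and $X(t)=\delta D^1$ for $t\geq N$.
\end{itemize}
\end{definition}

\begin{definition}[Switch problem]
An algorithm must output a number within distance $2$ of the switch of an unknown profile $X$. A probe is a triple $(i,j,v)$, where $i$ is a wide row, $j$ is a column, and $v\in\R$. Its answer is the unique $t$ with
\[
w_{ij}\,t+X_{ij}(t)=v,
\]
together with column $j$ of $X(t)$. We call $j$ the window of the probe, $t$ its time, and $\tau=v/w_{ij}$ its nominal time.
\end{definition}

The time is unique because the left side is strictly increasing in $t$. It is always within distance $1$ of the nominal time.

\begin{lemma}\label{lem:reduction}
Suppose $\eps\leq\kappa\delta/(4\cdot10^5N)$. Consider an $RW^+$ protocol for connected $\eps$-envy-free allocations on regular instances that addresses Cut queries only to players with wide rows. Then the switch problem can be solved with at most one probe per query of the protocol, and with at least the same success probability.
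\end{lemma}
\begin{proof}
\emph{The instance.} Let $H=10^4N$ and $T=nH+160N$. Given a profile $X$, we define increasing functions $G_i:[0,nH]\to[0,T]$. Put $b_{ij}=80N\cdot|\{i,\pi(i)\}\cap\{1,\ldots,j\}|$. For $1\leq j\leq m$ and $|z|\leq H/4$, let
\begin{equation}\label{eq:G}
G_i(jH+z)=jH+b_{ij}+z+(w_{ij}-1)\,t+X_{ij}(t),\qquad\text{where }t=[z]_N.
\end{equation}
For $0\leq z\leq H/4$, let $G_i(z)=z$ and $G_i(nH-z)=T-z$. On the remaining intervals, interpolate linearly. The last two terms of \eqref{eq:G} have total absolute value at most $3N$, so all slopes of $G_i$ lie in $[0.9,3.1]$.

Identify $s\in[0,nH]$ with the point $G_1(s)/T$ of the cake, and let player $i$ value the cake to the left of this point at $G_i(s)/T$. The densities are the ratios $G_i'/G_1'$, so the instance is regular.

\medskip\noindent\emph{Answering queries.} Outside the intervals $(jH-N,jH+N)$, the functions $G_i$ do not depend on $X$. On the $j$-th such interval,
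\[
G_i(jH+t)=jH+b_{ij}+w_{ij}t+X_{ij}(t).
\]
So if row $i$ is wide, at most one probe finds the point $s$ at which $G_i$ takes a given value, along with $G_1(s),\ldots,G_n(s)$. We answer $\mathrm{Cut}_i(\alpha)$ by solving $G_i(s)=\alpha T$. We answer $\mathrm{Eval}_i(x)$ by solving $G_1(s)=xT$, which is allowed since row $1$ is wide.

\medskip\noindent\emph{Locating the cuts.} Take a connected $\eps$-envy-free allocation. Measure lengths in the coordinate $s$ and values by increments of $G_i$. In these units the envy is at most $\eps T<\kappa\delta/5<1$.

We have $-3N\leq G_i(s)-s\leq163N$ everywhere, so the value of an interval differs from its length by at most $166N$. Envy-freeness then implies that any two pieces differ in length by at most $333N$. Thus each length is within $333N$ of $H$, and cut $j$ lies at $jH+z_j$ with $|z_j|\leq5\cdot333N<H/4$.

By \eqref{eq:G}, player $i$ values piece $k$ at its length, plus a bonus of $80N$ if $k\in\{i,\pi(i)\}$, plus an error of absolute value at most $6N$. Sum over $i$ the inequality that compares the piece of player $i$ with piece $i$. The lengths cancel. If some player received no bonus, we would get $80N\leq12nN+n\leq78N$. So every player $i$ receives piece $i$ or piece $\pi(i)$. Since $\pi$ is a single cycle, either each $i$ receives piece $i$, or each $i$ receives piece $\pi(i)$.

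Let $f_i$ be the value of piece $i$ minus the value of piece $\pi(i)$, both for player $i$. We have shown that either $f_i\geq-\eps T$ for all $i$, or $f_i\leq\eps T$ for all $i$.

\medskip\noindent\emph{Finding the switch.} Put $t_j=[z_j]_N$. By \eqref{eq:G},
\[
f_i=\big(S(z-t)+Mt\big)_i+\sum_jS_{ij}X_{ij}(t_j).
\]
As $\sum_j|S_{ij}|\leq4$, the last sum is within $4\eta\osc(t)$ of $\sigma(X(t_1))_i=\omega(t_1)d_i$. Set $y=z-t+\omega(t_1)\one$ and $h=Sy+Mt$. Since $S\one=d$, we get $\|f-h\|\leq4\eta\osc(t)$.

The entries of $h$ sum to zero, so the one-sided bound on $f$ gives
\[
\|h\|\leq5\big(\eps T+4\eta\osc(t)\big)<\kappa\delta+\tfrac\kappa2\osc(t).
\]
Both $z_j-t_j$ and $t_j$ are non-decreasing functions of $z_j$, so $y$ and $t$ are comonotone. Lemma~\ref{lem:rigid} now yields $\|y\|<\delta$.

If $|z_1|>N$, then $z_1-t_1$ and $\omega(t_1)=\pm\delta$ have the same sign, and $|y_1|>\delta$. Hence $z_1=t_1$ and $|\omega(z_1)|=|y_1|<\delta$, which means $|z_1-t^*|<1$. Finally, the first cut $x_1\in[0,1]$ of the allocation satisfies $Tx_1-H-80N=z_1+X_{11}(z_1)$. This number is within $2$ of $t^*$, and we output it.
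\end{proof}

It remains to show that the switch is hard to find. The following lemmas hold for each $n\in\{4,5,6\}$. They are proved in Section~\ref{sec:hide} and Appendix~\ref{app:rand}, respectively.

\begin{lemma}\label{lem:det}
There is a constant $C$ with the following property. For every sufficiently large integer $K$, there are $N,\delta$ with $N/\delta\leq2^{CK}$ for which no deterministic algorithm solves the switch problem with at most $K^2$ probes.
\end{lemma}

\begin{lemma}\label{lem:rand}
For every sufficiently large integer $K$, there are $N,\delta$ with $N/\delta=K^{50K}$ and a distribution on profiles on which every deterministic algorithm with at most $K^2\log K$ probes succeeds with probability less than $1/4$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:det} and \ref{thm:rand}]
For $n=5,6$ all rows are wide, so Lemma~\ref{lem:reduction} applies to every $RW^+$ protocol.

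For Theorem~\ref{thm:det}, take the largest $K$ with $2^{CK}\leq\kappa/(4\cdot10^5\eps)$. Then $K=\Theta(\log\frac1\eps)$, and by Lemma~\ref{lem:det} more than $K^2$ queries are needed.

For Theorem~\ref{thm:rand}, take the largest $K$ with $K^{50K}\leq\kappa/(4\cdot10^5\eps)$. Then $K^2\log K=\Theta(\log^2\frac1\eps/\log\log\frac1\eps)$. Suppose a protocol has cost at most $\frac13K^2\log K$, and stop it when it tries to exceed $K^2\log K$ queries. By Markov's inequality it still succeeds with probability at least $1/3$. Fixing its random choices contradicts Lemma~\ref{lem:rand}.
\end{proof}

\section{Hiding the Switch}\label{sec:hide}

The adversary answers probes from a function with zero offset, while keeping probes in different windows apart in time. As long as they stay apart, an offset of either sign can be inserted later in the columns that have not been seen. The separation shrinks by only a constant factor per probe, on average, and only near that probe. Once $K$ probes have accumulated in one place, the adversary reveals on which side of that place the switch lies.

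Fix a large $K$ and set
\[
Q=K^2,\quad\theta=\frac\eta2,\quad\gamma=\frac\theta{100},\quad r_0=\frac1{2Q},\quad N=4^K,\quad\delta=\frac{\theta r_0\gamma^{2K}}3.
\]
Then $N/\delta=2^{O(K)}$. The adversary maintains the following data.
\begin{itemize}
\item A closed interval $J$, initially $[-N,N]$. Outside the interior of $J$ the profile $X$ is final. Its offset is $-\delta$ to the left of $J$ and $\delta$ to the right. At the left and right endpoints of $J$ it equals $-\delta D^1$ and $\delta D^1$.
\item A \emph{draft} $B:J\to\cL$, initially zero.
\item A list of \emph{records}. These are the probes that were answered from the draft and whose times still lie in $J$. Some records are designated as \emph{anchors}. The distance between two records is the distance between their times.
\end{itemize}
A record with nominal time $\tau$ \emph{marks} the open interval $(\tau-3,\tau+3)$, which will always be contained in $J$. The connected components of the marked set are called \emph{zones}. The \emph{radius} of a zone is
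\[
r=r_0\,\gamma^{(\text{number of its records})+(\text{number of its anchors})}.
\]
After $q\leq Q$ probes we require three invariants.
\begin{enumerate}
\item[(I1)] $B$ is $\theta$-Lipschitz and $\|B\|\leq qr_0$. It vanishes at every point whose distance from the nominal times of all records is at least $1+qr_0$.
\item[(I2)] If a record has window $j$ and time $t$, then its answer agrees with column $j$ of $B(t)$. Moreover, $B$ is constant on $[t-r,t+r]$, where $r$ is the radius of its zone.
\item[(I3)] Two records in a zone of radius $r$ are more than $r$ apart if their windows differ, and also if both are anchors.
\end{enumerate}
Since $qr_0\leq1/2$, the time of a record is within $1/2$ of its nominal time. Thus records in different zones are at least $5$ apart, and $B$ vanishes within distance $3/2$ of every unmarked point. The invariants remain true if radii decrease or zones merge.

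\begin{lemma}\label{lem:answer}
Suppose the invariants hold after $q<Q$ probes, and the next probe $(i,j,v)$ has nominal time $\tau$ with $(\tau-3,\tau+3)\subseteq J$. Then the probe can be answered and recorded so that the invariants hold after $q+1$ probes.
\end{lemma}
\begin{proof}
Mark $(\tau-3,\tau+3)$ and let $Z$ be the zone containing it. Let $r$ be the radius of $Z$, computed without counting the new probe.

First, as long as some record of $Z$ is more than $\gamma r$ away from all anchors of $Z$, make it an anchor. Each such step replaces $r$ by $\gamma r$, so the invariants are preserved. When this stops, every record of $Z$ is within $\gamma r$ of an anchor, to which we say it is \emph{attached}. By (I3), a record has the same window as its anchor.

Recording the new probe will reduce the radius from $r$ to $\gamma r$. Let $t$ be the solution of $w_{ij}t+B_{ij}(t)=v$, so that $|t-\tau|\leq1/2$. There are two cases.

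\medskip\noindent\emph{Case 1: every record in a window other than $j$ is more than $\gamma r$ away from $t$.} We flatten the draft around $t$. Define
\[
\varphi(s)=s-[s-t]_{\gamma r},
\]
and replace $B$ by $B\circ\varphi$ on $Z$. The map $\varphi$ is $1$-Lipschitz, sends $Z$ into $Z$, and moves points by at most $\gamma r$. As $B$ vanishes near the ends of $Z$, the new draft is $\theta$-Lipschitz on $J$. Its norm does not grow and its support grows by less than $r_0$, so (I1) holds.

The new draft equals $B(t)$ on $[t-\gamma r,t+\gamma r]$. We answer with $t$ and column $j$ of $B(t)$. If $p$ is the time of an old record of $Z$ and $|s-p|\leq\gamma r$, then $|\varphi(s)-p|\leq2\gamma r\leq r$, so $B(\varphi(s))=B(p)$. This gives (I2), and (I3) follows from the assumption of the case.

\medskip\noindent\emph{Case 2: some record in a window $j'\neq j$ is within $\gamma r$ of $t$.} We push the answer away from it. Let $a$ be the time of its anchor, so that $|t-a|\leq2\gamma r$. Take $\Delta\in\cG$ as in Lemma~\ref{lem:moves}(a), and add to $B$ the function
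\[
s\mapsto\theta\,\min\Big\{\frac r4,\ \max\Big\{0,\ \frac r2-|s-a|\Big\}\Big\}\,\Delta.
\]
The old draft is constant on $[a-r,a+r]$, so the new one is $\theta$-Lipschitz. The change has norm less than $r_0$ and takes place within distance $1$ of $\tau$. Hence (I1) holds.

The new draft is constant on $[a-r/4,a+r/4]$. Put
\[
t'=t-\frac{\theta r\,\Delta_{ij}}{4w_{ij}}.
\]
Then $4\gamma r<\theta r/24\leq|t'-t|\leq\theta r/4$, and therefore
\[
2\gamma r<|t'-a|\leq r/8.
\]
So $t'$ solves the equation of the probe for the new draft. We answer with $t'$ and column $j$ of the new draft at $t'$.

The records attached to $a$ have window $j'$, and column $j'$ has not changed, so their answers remain valid. They are more than $\gamma r$ away from $t'$. Their $\gamma r$-neighborhoods, and that of $t'$, lie in $[a-r/4,a+r/4]$.

Every other record of $Z$ is more than $r-\gamma r$ away from $a$, because anchors are more than $r$ apart. It is therefore more than $\gamma r$ away from $t'$, and the draft has not changed on its $\gamma r$-neighborhood. This proves (I2) and (I3).
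\end{proof}

The next lemma inserts an offset without changing any answer.

\begin{lemma}\label{lem:complete}
Suppose the invariants hold and each zone has at most $K$ records. Let $I\subseteq J$ be a closed interval with unmarked endpoints, and let $\omega:I\to[-\delta,\delta]$ be $\delta$-Lipschitz. Then there is an $\eta$-Lipschitz function $X$ on $I$, with $\|X\|\leq1$ and $\sigma(X)=\omega d$, that agrees with the answers of all records in $I$ and equals $\omega D^1$ at both endpoints of $I$.
\end{lemma}
\begin{proof}
All radii are at least $\rho=r_0\gamma^{2K}$. Define $D(s)=D^j$ if $s$ is the time of a record with window $j$, and $D(s)=D^1$ if $s$ is an endpoint of $I$. Interpolate linearly between consecutive such points. Two of these points with different values of $D$ are more than $\rho$ apart, so $D$ is $(2/\rho)$-Lipschitz. Also, $\|D\|\leq1$ and $\sigma(D)=d$ throughout $I$.

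Let $X=B+\omega D$. Its Lipschitz constant is at most $\theta+\delta+2\delta/\rho\leq2\theta=\eta$, and its norm is at most $1/2+\delta\leq1$. At the time of a record with window $j$, column $j$ of $D$ vanishes, so $X$ gives the same answer as $B$. At the endpoints of $I$ we have $B=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Consider an algorithm that makes at most $Q$ probes. For a probe with nominal time $\tau$, let $U=(\tau-3,\tau+3)$, and let $Z$ be the component containing $U$ of the union of $U$ and the marked set. Its length is at most $6Q$. The adversary uses the first rule that applies.
\begin{enumerate}
\item If $U\cap J=\emptyset$, then $X$ is already final on $[\tau-1,\tau+1]$. Answer according to $X$.
\item If $Z\subseteq J$ and $Z$ has fewer than $K$ records, apply Lemma~\ref{lem:answer}.
\item Otherwise, replace $J$ by a longest component of $J\setminus Z$. The closure of the discarded part is an interval with unmarked endpoints. Fix $X$ on it by Lemma~\ref{lem:complete}, with $\omega=-\delta$ if it lies to the left of the new $J$ and $\omega=\delta$ if it lies to the right. Drop its records and answer by rule 1.
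\end{enumerate}
These rules preserve the invariants, and no zone ever has more than $K$ records.

Only rule 3 shortens $J$. If $Z\not\subseteq J$, the length $|J|$ decreases by at most $6Q$. If $Z\subseteq J$, the new length is at least $(|J|-6Q)/2$ and at least $K$ records are dropped. The latter can happen at most $Q/K=K$ times. So throughout the execution
\[
|J|\geq\frac{2N}{2^K}-6Q^2=2^{K+1}-6K^4\geq8.
\]

At the end, let $t^*$ be either of the two points of $J$ at distance $1$ from an endpoint. Apply Lemma~\ref{lem:complete} to $I=J$ and $\omega(t)=\delta[t-t^*]_1$. Together with the part of $X$ that is already final, this gives a profile with switch $t^*$ that agrees with every answer. The two choices of $t^*$ are at least $6$ apart, so the output is wrong for one of them.
\end{proof}

\section{Moving Knife Protocols}

Br\^anzei and Nisan \cite[Section 7]{BN22} define a class of \emph{RW moving knife protocols}. Such a protocol has a bounded number of steps. Each step is a query or a continuous motion of a bounded number of knives and triggers with Lipschitz dependence, and the outcome must be robust to small errors.

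Their simulation theorem concerns instances whose densities are bounded above and below by positive constants. It states that a protocol in this class that outputs envy-free allocations with at most $C$ cuts yields, for every $\eps>0$, an $RW$ protocol with $O(\log\frac1\eps)$ queries that outputs $\eps$-envy-free allocations with at most $C$ cuts.

\begin{corollary}
For $n\in\{5,6\}$, no RW moving knife protocol in the sense of \cite{BN22} finds an envy-free allocation with $n-1$ cuts on all regular instances.
\end{corollary}
\begin{proof}
For $\eps<1/n$, an $\eps$-envy-free allocation gives every player positive value, so with $n-1$ cuts it is connected. The simulation would contradict Theorem~\ref{thm:det}.
\end{proof}

\section{The Weaker Model}\label{sec:weak}

For four players, two rows of $S$ are not wide, and a Cut query to one of these players links two windows directly. This agrees with the logarithmic protocol of \cite{MS26}. Without Cut queries, the second logarithm is already necessary for four players.

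\begin{theorem}\label{thm:weak}
On regular instances with four players, the deterministic $RW^-$ query complexity of finding a connected $\eps$-envy-free allocation is $\Theta(\log^2\frac1\eps)$.
\end{theorem}
\begin{proof}
An $RW^-$ protocol makes no Cut queries, so Lemma~\ref{lem:reduction} applies with $n=4$. The lower bound follows from Lemma~\ref{lem:det}, exactly as for Theorem~\ref{thm:det}.

For the upper bound we use \cite[Theorem A.1]{MS26}, by which $O(\log\frac1\eps)$ deterministic $RW^+$ queries suffice for four additive players. Replace each function $x\mapsto V_i([0,x])$ by its linear interpolant on a uniform grid with $\lceil32/\eps\rceil$ cells. This changes the function by at most $\eps/8$, and so changes any envy by at most $\eps/2$. An Eval query to an interpolant costs two evaluations. A Cut query can be answered exactly with $O(\log\frac1\eps)$ evaluations, by binary search on the grid. Run the cited protocol on the interpolants with tolerance $\eps/2$.
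\end{proof}

Regular valuations are monotone and $4$-Lipschitz. The deterministic lower bound $\Omega(\log^2\frac1\eps)$ therefore also holds for four, five and six players in the value query model of \cite{HR25}.

\section{Discussion}

Our results do not determine the query complexity for six players, where we prove only the lower bound. For five players they leave a factor of $\log\log\frac1\eps$ between the randomized lower bound and the known upper bound. This loss arises because a fixed distribution has to share one Lipschitz constant among all scales, whereas the adaptive adversary can spend all of it at whichever scale is being probed. It would be interesting to know whether randomization really saves this factor.

\appendix

\section{Envy-Free Allocations}\label{app:rigid}

\noindent\textbf{Lemma~\ref{lem:rigid}} (restated). \emph{There is a constant $\kappa\in(0,1]$ such that $\|Sy+Mt\|\geq\kappa(\|y\|+\osc(t))$ for all comonotone $y,t\in\R^m$.}

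\begin{proof}
Both sides are positively homogeneous and do not change when a constant is added to $t$. The comonotone pairs with $t_1=0$ and $\|y\|+\osc(t)=1$ form a compact set. So it suffices to show that $Sy+Mt=0$ forces $y=0$ and $t$ to be constant.

Let $e_i$ denote row $i$ of this equation. We use the following consequence of comonotonicity. For fixed $j,k$, all combinations of $y_j-y_k$ and $t_j-t_k$ with positive coefficients have the same sign, and they vanish only if both differences do.

\medskip\noindent\emph{Case $n=4$.} The sum $e_1+e_4$ reads $2(y_1-y_3)+3(t_1-t_3)=0$, so $y_1=y_3$ and $t_1=t_3$. Then $e_1+e_2$ reads $2(y_2-y_1)+4(t_2-t_1)=0$. Hence $y$ and $t$ are constant.

\medskip\noindent\emph{Cases $n=5,6$.} Put $a=y_1-y_m$, $\alpha=t_1-t_m$, $b=y_2-y_{m-1}$, and $\beta=t_2-t_{m-1}$. In both cases, $e_n-e_{n-1}$ reads
\[
2a+3\alpha=b+\beta.
\]
For $n=5$, the difference $e_1-e_3$ reads $a+\alpha=-(2b+3\beta)$. For $n=6$, the difference $e_1-e_4$ reads $a+\alpha=-(b+\beta)$. So the signs of $a+\alpha$ and $b+\beta$ are both equal and opposite, and $a=\alpha=b=\beta=0$.

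Now $e_2$ reads $2(y_2-y_1)+4(t_2-t_1)=0$. For $n=6$, in addition, $e_3$ reads $2(y_3-y_2)+4(t_3-t_2)=0$. Again $y$ and $t$ are constant.

\medskip
In all cases $e_1$ then gives $y_1=0$, so $y=0$.
\end{proof}

\section{Randomized Protocols}\label{app:rand}

\noindent\textbf{Lemma~\ref{lem:rand}} (restated). \emph{For every sufficiently large integer $K$, there are $N,\delta$ with $N/\delta=K^{50K}$ and a distribution on profiles on which every deterministic algorithm with at most $K^2\log K$ probes succeeds with probability less than $1/4$.}

\begin{proof}
Asymptotic notation refers to $K\to\infty$. Set
\[
Q=\lfloor K^2\log K\rfloor,\quad R=K^{10},\quad N=R^K,\quad\delta=R^{-4K},
\]
and for $0\leq k\leq K$ let $h_k=R^{-k}$ and $a_k=\eta h_k/(4|\cG|(K+1))$. The \emph{nodes of level $k$} are the points $u\in h_k\mathbb{Z}$. Let $\psi_{k,u}(t)=\max\{0,1-|t-u|/h_k\}$.

For each level $k$, each node $u$ of that level with $|u|<N$, and each $\Delta\in\cG$, draw a coefficient $\xi_{k,u,\Delta}$ uniformly from $[-a_k,a_k]$. Draw $t^*$ uniformly from the integers in $[-N/2,N/2]$. All draws are independent. Put
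\[
B_\xi=\sum_{k,u,\Delta}\xi_{k,u,\Delta}\,\psi_{k,u}\,\Delta,\qquad X_\xi=B_\xi+\omega D^1,\qquad\omega(t)=\delta[t-t^*]_1.
\]
Each level contributes at most $\eta/(2(K+1))$ to the Lipschitz constant of $B_\xi$, and at most $\eta/(4(K+1))$ to its norm. So $X_\xi$ is a profile with switch $t^*$. Fix a deterministic algorithm with at most $Q$ probes.

\medskip\noindent\emph{Step 1: postponing the offset.} We define a modified execution, the \emph{lazy run}, in which nodes of level $K$ acquire owners. At the start, the nodes with $|u|\geq N$ are owned by window $1$ and the others have no owner. A probe in window $j$ is answered according to
\[
Y=B_\xi+\sum_{u\in h_K\mathbb{Z}}\omega(u)\,\psi_{K,u}\,D^{j(u)},
\]
where $j(u)$ is the owner of $u$, or $j$ if $u$ has no owner. If the time of the answer is $t$, the unowned nodes with $|u-t|<h_K$ then become owned by $j$. Since $t^*$ is an integer, $\omega=\sum_u\omega(u)\psi_{K,u}$. Since also $2\delta/h_K\leq\eta/2$, each such $Y$ is a profile with switch $t^*$.

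At the end, give all remaining nodes to window $1$. The resulting function $Y$ agrees with every answer. Each $D^j-D^1$ lies in $\cL$; fix an expansion of it in terms of $\cG$. Then the final $Y$ equals $X_{\xi'}$, where $\xi'$ is obtained from $\xi$ by shifting coefficients of level $K$ by $O(\delta)$. The shift is determined by $t^*$ and the owners.

Fix $t^*$. The lazy run on $\xi$ is the true run on $X_{\xi'}$. That run determines the owners and hence the shift, so the map $\xi\mapsto\xi'$ is injective. It is a translation on each of finitely many measurable sets, so it preserves volume.

The point $\xi'$ lies in the sampling box unless some coefficient of level $K$ is within $O(\delta)$ of an end of its range. There are $O(R^{2K})$ such coefficients, so this has probability $O(R^{2K}\delta/a_K)=o(1)$. Consequently the true run fails with at least the probability that the lazy run fails, minus $o(1)$. From now on we study the lazy run.

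\medskip\noindent\emph{Step 2: a probe gains at most one level.} Let $j_q$, $t_q$ and $\tau_q$ be the window, time and nominal time of probe $q$. For $k<K$, say that probe $q$ \emph{visits} the nodes $u$ of level $k$ with $|u-t_q|<h_k$. At these nodes it \emph{exposes} the coefficients of all $\Delta\in\cG$ that are non-zero in column $j_q$.

Condition on $t^*$ and on the coefficients of level $K$. Changing unexposed coefficients does not change column $j_q$ of $Y(t_q)$ for any earlier probe $q$, so it changes no earlier answer. Thus, given the answers and the exposed values so far, the unexposed coefficients are independent and uniform.

Call a triple $(p,q,k)$ with $p<q$ and $k<K$ \emph{bad} if
\begin{enumerate}
\item[(i)] $j_p\neq j_q$ and $|t_p|\leq N-1$;
\item[(ii)] before probe $q$, the level-$k$ node $u$ nearest to $t_p$ (ties broken to the left) has been visited only by probes in window $j_p$;
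\item[(iii)] $|t_q-t_p|\leq2h_{k+1}$.
\end{enumerate}
Conditions (i) and (ii) are determined before probe $q=(i,j,v)$ is answered. Suppose they hold. By Lemma~\ref{lem:moves}(a), some $\Delta\in\cG$ has $|\Delta_{ij}|\geq1/2$ and vanishes in column $j_p$. Its coefficient at $u$ is unexposed. As $\psi_{k,u}(t_p)\geq1/2$, the number $Y_{ij}(t_p)$ is an affine function of this coefficient, with slope of absolute value at least $1/4$.

Condition (iii) implies $|w_{ij}t_p+Y_{ij}(t_p)-v|\leq8h_{k+1}$. Given all other coefficients, this has probability at most $32h_{k+1}/a_k=O(K/R)$. By a union bound, a bad triple exists with probability $O(Q^2K^2/R)=o(1)$.

Assume there is no bad triple. Call probe $q$ \emph{$k$-close} if an earlier probe in another window has its time within $2h_k$ of $t_q$. Suppose $q$ is $(k+1)$-close because of probe $p$, and $|t_p|\leq N-1$. Then (ii) fails, so some probe $p'<q$ in a window other than $j_p$ has $|t_{p'}-t_p|<2h_k$. The later of $p$ and $p'$ is therefore $k$-close, precedes $q$, and has its time within $3h_k$ of $t_q$.

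Start from a $K$-close probe $q$ with $|\tau_q|\leq N-10$, and repeat this argument for $k=K-1,\ldots,0$. We obtain $K$ distinct earlier probes whose times are within $3\sum_kh_k\leq4$ of $t_q$. All times that occur in the argument have absolute value less than $N-1$, as required.

Call a probe \emph{heavy} if at least $K$ earlier probes have nominal times within $6$ of its own. We have shown that a probe with $|\tau_q|\leq N-10$ that is not heavy is not $K$-close. The level-$K$ nodes at distance less than $h_K$ from its time are then unowned or owned by its own window. Since $D^j$ vanishes in column $j$, its answer is the one given by $B_\xi$ alone.

\medskip\noindent\emph{Step 3: few comparisons with the switch.} Consider a simulator that knows $\xi$ but not $t^*$, and keeps track of the owners. To answer a probe as in the lazy run, it is enough to know $\omega$ on $[\tau-2,\tau+2]$. The simulator acts as follows.
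\begin{itemize}
\item If $|\tau|>N-10$, it already knows $\omega$ there and answers accordingly.
\item Otherwise, if the probe is not heavy, it answers from $B_\xi$.
\item Otherwise, if $\tau$ is more than $12$ away from all earlier \emph{centers}, it declares $\tau$ a center and asks for $\omega$ on $[\tau-14,\tau+14]$. In either case it now knows $\omega$ on $[\tau-2,\tau+2]$ and answers accordingly.
\end{itemize}
By Step 2, the simulation agrees with the lazy run with probability $1-o(1)$.

The $6$-neighborhoods of the centers are disjoint and each contains at least $K$ nominal times, so there are at most $Q/K$ centers. Since $t^*$ is an integer, each request has at most $32$ possible replies. For fixed $\xi$, the simulation thus has at most $32^{Q/K}\leq K^{5K}$ possible outputs. Each of them is correct for at most five values of $t^*$. The simulation therefore succeeds with probability at most $5K^{5K}/(N-1)=o(1)$.

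Combining the three steps, the algorithm succeeds on $X_\xi$ with probability $o(1)$, uniformly over algorithms.
\end{proof}

\end{document}
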